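\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
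\newtheorem{rem}{Remark}

\title{A Uniform Improvement Property for Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how far the players of a congestion game can move when they move selfishly. Call a switch between two bundles of resources profitable if the new bundle is strictly the cheaper one once the round is over. We prove that along any history of play, the total mass of profitable switches is at most a constant times the sum of the net change in the loads and the mass of the other switches. The constant depends only on the number of resources. The costs are arbitrary non-decreasing functions, and nothing is assumed about how players decide. It follows that in an atomic game with a fixed number of resources, every improvement sequence has length linear in the number of players, uniformly in the costs, and each mistake adds only a constant to this bound. In a non-atomic game with continuous costs, every better-reply trajectory has finite length and converges to a point. Finally, we show that a continuum of Hedge, discrete replicator and bandit learners with private learning rates converges, player by player, to a single Nash equilibrium.
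\end{abstract}

\section{Introduction}

In a congestion game, each player selects a bundle of resources, and the cost of a resource grows with its load. Rosenthal~\cite{rosenthal} showed that a player who lowers her own cost also lowers a potential function. With finitely many players, selfish moves must therefore come to an end. This is the finite improvement property~\cite{monderer}, and it is the basic reason to expect equilibrium in these games. It says little about how much movement precedes the equilibrium, because a move may lower the potential by an arbitrarily small amount. With a continuum of players, it does not even say that the movement is finite.

For $N$ players and $n$ resources, the best bound we know of on the length of an improvement sequence with general costs is the number of load vectors, $(N+1)^n$; see for example~\cite{giannakopoulos}. Ieong et al.~\cite{ieong} obtain $nN^2$ when all bundles are singletons. Ackermann, R\"oglin and V\"ocking~\cite{ackermann} give a polynomial bound for best responses in matroid games. When $n$ and $N$ grow together, improvement sequences can be exponentially long~\cite{fabrikant,ackermann}.

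For non-atomic games, Sandholm~\cite{sandholm} shows that a large class of continuous-time dynamics approaches the set of stationary points, and Blum, Even-Dar and Ligett~\cite{blum} show that no-regret play is near equilibrium on most days. Our starting point is the work of Krichene, Drigh\`es and Bayen~\cite{kdb}, who ask when the strategies themselves converge, and not only their averages. They prove convergence to the set of Nash equilibria for no-regret algorithms that approximate the replicator equation. They assume a common sequence of learning rates and full feedback, and leave the removal of both assumptions open. Rates that differ between populations or players were later treated for mirror descent~\cite{kkb,kkdb,chen}, and last-iterate convergence under partial feedback has been studied in atomic games~\cite{michou}. These results concern particular families of dynamics, and do not bound the total amount of switching.

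Finite length is better understood in optimization. It holds for descent on analytic functions under an angle condition~\cite{absil}. Selfish play satisfies no angle condition, since the players with the most to gain may be the ones who wait. For updates in an arbitrary order, G\"unt\"urk and Thao~\cite{gunturk} prove absolute convergence of products of projections onto finitely many subspaces of a Euclidean space, which corresponds to a quadratic potential. Related bounds are known for averaging systems~\cite{chazelle,hendrickx}. Convexity alone is not enough: Bolte and Pauwels~\cite{bolte} construct a smooth convex function on the plane for which coordinate descent does not converge.

We show that the separable form of Rosenthal's potential is enough, and that it gives a bound in which the costs do not appear. Let $W^+$ be the total mass of the switches that turn out to be profitable in a history of play, let $W^-$ be the mass of all other switches, and let $\phi^{(0)}$ and $\phi^{(T)}$ be the first and last load vectors. Our main result, Theorem~\ref{thm:main}, is the inequality
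\begin{equation}
\label{eq:main}
W^+ \le \Lambda_n \left( |\phi^{(T)}-\phi^{(0)}| + W^- \right),
\end{equation}
where $\Lambda_n$ depends only on $n$. It holds for all non-decreasing costs, including costs with jumps, flat parts or arbitrarily fast growth. In particular, on a history that returns to its starting loads, a fixed fraction of all switching is unprofitable. The term $W^-$ is what makes the inequality useful for learning, where simultaneous moves, stale information and sampling all produce mistakes.

Section~\ref{sec:model} gives the model. In Section~\ref{sec:exchanges} we introduce a relaxed notion of improving step, indexed by a complexity level, which is stable under composition. In Section~\ref{sec:chains} we set up an induction that cuts a trajectory into simpler stretches and replaces each stretch by one step. Cutting arguments of this kind are familiar from products of projections~\cite{gunturk}. The difficulty here is that each replacement raises the level, and a higher level calls for finer cuts. Section~\ref{sec:sweeps} ends this regress: a step that carries a resource across many cost levels wastes enough to pay for flattening its cost function. In Section~\ref{sec:main} we prove~\eqref{eq:main} and apply it to atomic games and continuous-time dynamics. Section~\ref{sec:learning} treats learning with private rates, delays and bandit feedback.

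\section{The congestion game model}
\label{sec:model}

Throughout, $|\cdot|$ is the $\ell^1$ norm, and distances are taken in this norm.

\subsection{Loads and Nash equilibria}
We follow the notation of~\cite{kdb}. The resources are $1,\dots,n$. A bundle $p$ is a set of resources, with indicator vector $\one_p$. The players form a non-atomic measure space $(\Xcal,m)$ of finite mass $\bar m$, divided into finitely many populations $\Xcal_k$ of positive mass. Population $k$ chooses from a set $\Pcal_k$ of bundles, and $\mu^k$ is the distribution of its choices. The load vector and the loss of a bundle are
\[
\phi=\sum_k m(\Xcal_k)\sum_{p\in\Pcal_k}\mu^k_p\,\one_p\in[0,\bar m]^n,
\qquad
\ell_p(\phi)=\sum_{r\in p}c_r(\phi_r).
\]
The profile $\mu$ is a Nash equilibrium if each $\mu^k$ is supported on the bundles of least loss in $\Pcal_k$. Unless we say otherwise, the following is our only assumption.

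\begin{assumption}
\label{ass:costs}
The cost functions $c_r:[0,\bar m]\to\Rbb$ are non-decreasing.
\end{assumption}

\subsection{Histories and profitable switches}

\begin{definition}[History]
A history is a sequence $\phi^{(0)},\dots,\phi^{(T)}$ in $[0,\bar m]^n$, together with masses $w^{(\tau)}_{pq}\ge0$ for the ordered pairs of distinct bundles, such that
\[
\phi^{(\tau+1)}-\phi^{(\tau)}=\sum_{p,q}w^{(\tau)}_{pq}(\one_q-\one_p).
\]
The switch from $p$ to $q$ at round $\tau$ is profitable if $\ell_q(\phi^{(\tau+1)})<\ell_p(\phi^{(\tau+1)})$. We write $W^+$ for the sum of $w^{(\tau)}_{pq}$ over all profitable switches, and $W^-$ for the sum over all the others.
\end{definition}

Any number of players may switch in the same round. A switch is judged at the loads that result from the round, and ties count as unprofitable.

\section{Exchanges and deficits}
\label{sec:exchanges}

From here to the end of Section~\ref{subsec:all}, each $c_r:\Rbb\to\Rbb$ is strictly increasing, but not necessarily continuous. For $z\in\Rbb^n$ we write $c(z)=(c_r(z_r))_r$. Constants may depend on $n$ and on the parameters fixed in a statement. \emph{They never depend on the costs, on the points, or on the number of steps.} The letter $C$ denotes such a constant, and may change from line to line.

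\subsection{The deficit of a step}
We record a change of loads as a finitely supported signed measure on $\Rbb$. Positive mass at $v$ is load acquired at cost $v$, and negative mass is load released. For $b,v\in\Rbb^N$ let $\beta(b,v)=\sum_j b_j\delta_{v_j}$. Let $\|\cdot\|$ be the total variation norm.

\begin{definition}[Exchange]
For an integer $H\ge1$, an $H$-exchange is an integer-valued measure $\chi$ with $\|\chi\|\le H$ and $\int v\,d\chi(v)\le0$. The deficit of a measure $\beta$ at level $H$ is
\[
D_H(\beta)=\inf\Big\{\Big\|\beta-\sum_{j=1}^H a_j\chi_j\Big\| : a_j\ge0,\ \chi_j\text{ an $H$-exchange}\Big\}.
\]
\end{definition}

The deficit is non-increasing in $H$, and
\begin{equation}
\label{eq:subadd}
D_H(\beta)\le\|\beta\|,\qquad D_{H+H'}(\beta+\beta')\le D_H(\beta)+D_{H'}(\beta').
\end{equation}
Write $\beta\preceq\beta'$ if $\int f\,d\beta\le\int f\,d\beta'$ for all non-decreasing $f$. By summation by parts, $\beta-\beta'$ is then a non-negative combination of the exchanges $\delta_v-\delta_{v'}$, where $v<v'$ are consecutive points of the union of the supports. If this union has at most $N$ points, we get
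\begin{equation}
\label{eq:order}
\beta\preceq\beta'\quad\Longrightarrow\quad D_{H+N}(\beta)\le D_H(\beta').
\end{equation}

\begin{definition}[Bill]
Let $z,z'\in\Rbb^n$. For each $r$, choose a weakly monotone sequence of division points $z_r=s_{r,0},s_{r,1},\dots,s_{r,H}=z'_r$. The measure
\[
\beta=\sum_{r=1}^n\sum_{k=1}^H(s_{r,k}-s_{r,k-1})\,\delta_{c_r(s_{r,k})}
\]
is called an $H$-bill for $(z,z')$. We let $D_H(z,z')$ be the infimum of $D_H(\beta)$ over these bills.
\end{definition}

Each piece is priced at its far end, which is the least favorable price whether the load rises or falls. Hence adding a division point lowers a bill in the order $\preceq$, and every bill satisfies
\begin{equation}
\label{eq:sandwich}
\beta(z'-z,c(z))\preceq\beta\preceq\beta(z'-z,c(z')).
\end{equation}
Multiplying all costs by the same positive number does not change $D_H(z,z')$. In the proofs we treat the infima above as attained. This introduces additive errors that can be made arbitrarily small, and we omit them.

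\subsection{A polyhedral lemma}
We use Hoffman's bound~\cite{hoffman}: for every matrix $A$ there is $C_A$ such that, whenever the polyhedron $\{x':Ax'\le f\}$ is non-empty, its distance from any point $x$ is at most $C_A|(Ax-f)^+|$. A rational cone is a set defined by finitely many homogeneous linear inequalities with integer coefficients. It is generated by finitely many integer vectors.

\begin{lemma}
\label{lem:poly}
Let $Q\subset\Rbb^N$ be a rational cone and $H\ge1$. There are a finite set $G\subset Q\cap\Zbb^N$ and a constant $C$ with the following property. For all $b,v\in\Rbb^N$, there is $k\in\cone\{g\in G:\ip{v}{g}\le0\}$, lying coordinatewise between $0$ and $b$, such that
\[
|b-k|\le C\big(D_H(\beta(b,v))+\dist(b,Q)\big).
\]
\end{lemma}

\begin{proof}
Let $\sum_j a_j\chi_j$ realize the deficit. The $v_j$ and the supports of the $\chi_j$ contain at most $N+H^2$ distinct points. Number these points, and identify measures on them with vectors. Then $\beta(k,v)=Ak$ and $\sum_j a'_j\chi_j=Ba'$ for all $k$ and $a'$, where $A$ and $B$ are integer matrices of bounded size with entries bounded by $H$. Only finitely many pairs $(A,B)$ can occur.

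For each pair, choose integer generators of the cone
\[
Z=\{(k,a'):k\in Q,\ a'\ge0,\ Ak=Ba'\},
\]
and let $G$ consist of all their $k$-components. For the pair at hand, every $(k,a')\in Z$ satisfies $\ip{v}{k}=\sum_j a'_j\int v\,d\chi_j\le0$. Now add to $Z$ the constraints $\min(0,b_j)\le k_j\le\max(0,b_j)$. The resulting polyhedron contains $0$, and its constraint matrix does not depend on $b$. The point $(b,a)$ violates its constraints by at most $C(D_H(\beta(b,v))+\dist(b,Q))$. Hoffman's bound gives $k$.
\end{proof}

\subsection{Composition and descent directions}
The next lemma shows that two steps of small deficit compose, and that the second cannot undo the first.

\begin{lemma}
\label{lem:compose}
If $\beta$ and $\beta'$ are $H$-bills for $(z,z')$ and $(z',z'')$, then there is a $2H$-bill $\beta''\preceq\beta+\beta'$ for $(z,z'')$. Moreover, there are $h$ and $C$, depending only on $n$ and $H$, such that
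\begin{align*}
D_h(z,z'')&\le D_H(z,z')+D_H(z',z''),\\
|z'-z|+|z''-z'|&\le C\big(|z''-z|+D_H(z,z')+D_H(z',z'')\big).
\end{align*}
\end{lemma}

\begin{proof}
For each $r$, refine both bills using the division points of both. A piece $[s,s']$, $s<s'$, that is crossed in both directions contributes $(s'-s)(\delta_{c_r(s')}-\delta_{c_r(s)})$. Let $\omega$ be the sum of these contributions. The other pieces form a $2H$-bill $\beta''$ for $(z,z'')$, and
\[
\beta''\preceq\beta''+\omega\preceq\beta+\beta'.
\]
With~\eqref{eq:subadd} and~\eqref{eq:order}, this gives the first inequality, and also
\[
D_h(\omega)\le|z''-z|+D_H(\beta)+D_H(\beta').
\]
Write $\omega=\beta(b,v)$, with two coordinates for each piece crossed twice: $(s'-s,-(s'-s))$ in $b$ and $(c_r(s'),c_r(s))$ in $v$. Then $b$ lies in the cone $Q$ of vectors made of pairs $(t,-t)$ with $t\ge0$. Since the costs are strictly increasing, $\ip{v}{g}>0$ for all non-zero $g\in Q$. So the vector $k$ of Lemma~\ref{lem:poly} is $0$, and $|b|\le CD_h(\omega)$. Finally, $|z'-z|+|z''-z'|=|z''-z|+|b|$.
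\end{proof}

\begin{lemma}
\label{lem:descent}
Let $Q\subset\Rbb^n$ be a rational cone and $H\ge1$. There are a finite set $G\subset Q\cap\Zbb^n$ and a constant $C$ such that, for all $z,z'$ and $u=z'-z$,
\[
\dist\big(u,\cone\{g\in G:\ip{c(z)}{g}\le0\}\big)\le C\big(D_H(z,z')+\dist(u,Q)\big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sandwich} and~\eqref{eq:order}, $D_h(\beta(u,c(z)))\le D_H(z,z')$ for a constant $h$. Apply Lemma~\ref{lem:poly}.
\end{proof}

Let $M\subset\Rbb^n$ be a rational subspace. Its \emph{circuits} are the primitive integer vectors whose support is minimal among the non-zero vectors of $M$. They form a finite symmetric set. Every $u\in M$ is a non-negative combination of circuits $e$ such that $e_ru_r>0$ whenever $e_r\ne0$; see Rockafellar~\cite{rockafellar}.

\begin{lemma}
\label{lem:circuits}
Let $u=z'-z$, $y=c(z)$ and $y'=c(z')$. Then $u$ is within $C\dist(u,M)$ of a non-negative combination of circuits $e$ of $M$ that satisfy
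\[
\ip{y'-y}{e}=\sum_r|e_r|\,|y'_r-y_r|>0.
\]
\end{lemma}

\begin{proof}
By Hoffman's bound, some $u'\in M$ lying coordinatewise between $0$ and $u$ satisfies $|u-u'|\le C\dist(u,M)$. Decompose $u'$ into circuits as above. If $e_r\ne0$, then $e_r$, $u_r$ and $y'_r-y_r$ are non-zero and have the same sign.
\end{proof}

\section{Controlled chains}
\label{sec:chains}

The constants in Lemma~\ref{lem:compose} deteriorate each time it is applied. Our aim is to prove the same two inequalities for any number of steps, with fixed constants. We argue by induction on the dimension of a subspace that contains the steps, up to an error.

\subsection{Tame classes and skeletons}
Fix a rational subspace $M\subset\Rbb^n$, and let
\[
d_H(z,z')=D_H(z,z')+\dist(z'-z,M).
\]
A \emph{chain} consists of costs $c$ and points $z_0,\dots,z_T\in\Rbb^n$. We write $y_i=c(z_i)$. Given a base level $H$, the length and the error of the chain between $i$ and $j$ are
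\[
L[i,j]=\sum_{i<k\le j}|z_k-z_{k-1}|,\qquad P[i,j]=\sum_{i<k\le j}d_H(z_{k-1},z_k).
\]

\begin{definition}[Tame class]
An interval of indices is $h$-controlled if, for all $i\le j$ in it,
\begin{equation}
\label{eq:control}
d_h(z_i,z_j)\le hP[i,j],\qquad L[i,j]\le h\big(|z_j-z_i|+P[i,j]\big).
\end{equation}
A class of chains is $H$-tame if there is $h$ such that, with base level $H$, every chain in the class is $h$-controlled. It is tame if it is $H$-tame for all $H$.
\end{definition}

\begin{definition}[Skeleton]
An $h$-skeleton of an interval of indices $\Ical$ is a set $\Tcal\subset\Ical$ such that every subinterval of $\Ical$ with no element of $\Tcal$ in its interior is $h$-controlled. A gap of $\Tcal$ is the closed interval between two consecutive elements. A run is a set of consecutive elements of $\Tcal$.
\end{definition}

The set of all indices is an $H$-skeleton. An interval with an empty skeleton is controlled. A run of an $h$-skeleton is an $h$-skeleton of the interval it spans. When we say ``controlled'' or ``skeleton'' without a prefix, the prefix is a constant in the sense of Section~\ref{sec:exchanges}.

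\begin{lemma}
\label{lem:skeleton}
Let $\Tcal$ be an $h$-skeleton of $\Ical$.
\begin{enumerate}[(a)]
\item Let $\Tcal'\subset\Tcal$. If every run of $\Tcal$ disjoint from $\Tcal'$ spans a controlled interval, then $\Tcal'$ is a skeleton of $\Ical$.
\item Suppose that~\eqref{eq:control} holds, with some constant, for all $i\le j$ in $\Tcal$ when $L$ is replaced by the length of the subchain $(z_i)_{i\in\Tcal}$. Then $\Ical$ is controlled. This applies in particular if the subchain belongs to a given $h$-tame class.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compose}, if~\eqref{eq:control} holds for $(i,j)$ and for $(j,k)$, then it holds for $(i,k)$ with a larger constant. For (a), an interval with no element of $\Tcal'$ in its interior splits into at most three parts: the span of a run disjoint from $\Tcal'$, and two end parts that are $h$-controlled.

For (b), sum the second inequality of~\eqref{eq:control} over the gaps between two elements $i\le j$ of $\Tcal$. This bounds $L[i,j]$ by $h$ times the sum of $P[i,j]$ and the length of the subchain. So~\eqref{eq:control} holds for such pairs, and a general interval again splits into at most three parts. For the last claim, the error of the subchain between $i$ and $j$, at base level $h$, is at most $hP[i,j]$.
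\end{proof}

We will often color the elements of a skeleton with a bounded number of colors, and \emph{delete} the colors one at a time. By (a), a color can be deleted if every run of that color in the current skeleton spans a controlled interval. When no color is left, the whole interval is controlled. The level of the skeleton rises with each deletion, so the order of the colors matters.

\subsection{Reducing the dimension}
The following induction hypothesis is in force until the end of Section~\ref{subsec:all}.

\begin{assumption}
\label{ass:induction}
We have $M\ne\{0\}$, and the class of all chains is tame relative to each proper rational subspace of $M$.
\end{assumption}

The hypothesis extends to chains that leave a proper subspace, provided they do so in directions that are much more profitable than any direction inside it.

\begin{lemma}
\label{lem:dominant}
Let $M'$ be a proper rational subspace of $M$. Let $\Scal\subset\Zbb^n$ be a finite, possibly empty, set such that some linear form vanishes on $M'$ and is positive on $\Scal$. For all $H$ and $C_0$ there is $\epsilon>0$ such that the chains with the following two properties form an $H$-tame class.
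\begin{enumerate}[(i)]
\item For all $i$, $\dist(z_i-z_{i-1},\,M'+\cone\Scal)\le C_0\,d_H(z_{i-1},z_i)$.
\item For all $i$, $s\in\Scal$ and $w\in M'$, we have $\ip{y_i}{s}\le0$ and $|\ip{y_i}{w}|\le\epsilon\,|w|\,|\ip{y_i}{s}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties pass to subintervals, so it is enough to prove~\eqref{eq:control} for $(0,T)$. Let $u=z_T-z_0$ and $P=P[0,T]$. Decompose each step according to (i) and add up. This gives
\[
u=\sum_{s\in\Scal}a_ss+w_0+f,\qquad a_s\ge0,\quad w_0\in M',\quad|f|\le C_0P.
\]
Let $a=\sum_sa_s$. Applying the linear form gives $a\le C(|u|+P)$. The error of the chain relative to $M'$ is at most $C(a+P)$. So Assumption~\ref{ass:induction} yields $L[0,T]\le C(|u|+P)$, and
\[
D_h(z_0,z_T)+\dist(u,M')\le C(a+P)
\]
for a constant $h$. Since $\dist(u,M)\le P$, it remains to remove $a$ from the bound on the deficit.

Let $\beta(b,v)$, with $b,v\in\Rbb^{nh}$, be a bill that realizes $D_h(z_0,z_T)$. Let $\sigma:\Rbb^{nh}\to\Rbb^n$ add up the pieces of each resource, so that $\sigma b=u$. Apply Lemma~\ref{lem:poly} with $Q=\sigma^{-1}(M')$. We obtain $k$ between $0$ and $b$ such that $\sigma k\in M'$, $|b-k|\le C(a+P)$, and $\beta(k,v)$ has zero deficit at a constant level. The remainder $b-k$ has the signs of $b$, so as in~\eqref{eq:sandwich},
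\[
\beta(b-k,v)\preceq\beta(\sigma(b-k),y_T).
\]
Moreover $\sigma(b-k)=\sum_sa_ss+w+f$, where $w=w_0-\sigma k\in M'$ and $|w|\le C_1(a+P)$. The constant $C_1$ does not depend on $\epsilon$. Split $w=w'+w''$ in $M'$, with $|w'|\le C_1a$ and $|w''|\le C_1P$.

Fix finitely many integer vectors $q_j\in M'$ whose convex hull contains the ball of radius $C_1$ in $M'$. Write $w'=a\sum_jt_jq_j$ with convex weights $t_j$. Then
\[
\sum_sa_ss+w'=\sum_{s,j}a_st_j\,(s+q_j).
\]
Choose $\epsilon$ so that $\epsilon|q_j|\le1$ for all $j$. By (ii), $\ip{y_T}{s+q_j}\le0$, so each $\beta(s+q_j,y_T)$ is an exchange. At a constant level, the deficit of $\beta(\sigma(b-k),y_T)$ is therefore at most $|w''|+|f|\le CP$. By~\eqref{eq:order} and~\eqref{eq:subadd}, the same holds for $\beta(b,v)$.
\end{proof}

Let $\Ecal$ be the set of circuits of $M$, and define
\[
\lambda(y)=\max_{e\in\Ecal}\ip{y}{e}.
\]
This is a norm on the linear forms on $M$. When $\lambda(y)>0$, let $\hat y$ be the restriction of $y/\lambda(y)$ to $M$.

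\begin{lemma}
\label{lem:narrow}
For every $H$ there is $\eta>0$ such that the chains with $\lambda(y_i)>0$ and $\lambda(\hat y_i-\hat y_j)\le\eta$ for all $i,j$ form an $H$-tame class.
\end{lemma}

\begin{proof}
Let $G$ be given by Lemma~\ref{lem:descent} for $Q=M$. Fix a linear form $\xi$ on $M$ with $\lambda(\xi)=1$, and put
\[
M'=\spn\{g\in G:\xi(g)=0\},\qquad\Scal=\{g\in G:\xi(g)<0\}.
\]
If $\hat y$ is close to $\xi$, every $g\in G$ with $\ip{y}{g}\le0$ lies in $\Scal\cup M'$. Hence a chain with all $\hat y_i$ close to $\xi$ has property (i) of Lemma~\ref{lem:dominant}. Since $\xi$ vanishes on $M'$, it also has property (ii) once the neighborhood is small enough. Cover the unit sphere of $\lambda$ by finitely many such neighborhoods, and take $\eta$ smaller than a Lebesgue number of the cover.
\end{proof}

\section{Chains with bounded cost differences}
\label{sec:sweeps}

By Lemma~\ref{lem:narrow}, we can handle a chain along which the costs are almost constant. It is natural to divide the costs into small bins and delete the bins one at a time. This does not work directly: the first deletion raises the level, and at the new level the remaining bins are too wide. We now show that only a fixed number of bins need to be narrow, provided each gap sweeps across all of them.

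\subsection{The waste of a sweep}
Fix a resource $r$. For an interval $B$ of cost values, let $\nu(B)$ be the length of the interval $c_r^{-1}(B)$. We call it the mass of $B$.

\begin{lemma}
\label{lem:sweep}
Let $\eta,\nu_0>0$. Let $B_1,\dots,B_{2h}$ be intervals of mass at least $\nu_0$, at mutual distance at least $\eta$. Let $a,a'\in\Rbb^n$ be such that $c_r(a_r)$ and $c_r(a'_r)$ lie on opposite sides of their union.

Let $B$ be an interval of length at most $\eta$ and mass at most $\nu_0$, with midpoint $v_0$. For $0<\epsilon<1$, let $\tilde c$ be obtained from $c$ by replacing $c_r$ with
\[
\tilde c_r=v_0+\epsilon(c_r-v_0),
\]
and let $\tilde D$ be the deficit for $\tilde c$. Suppose that $c_r(z_r)$, $c_r(z'_r)$ and $c_r(z''_r)$ lie in $B$, and let $p=D_g(z,a)+D_h(a,a')+D_g(a',z')$. Then
\begin{equation}
\label{eq:reprice}
\tilde D_{g'}(z,z')\le p,\qquad D_{g'}(z,z'')\le p+\tilde D_g(z',z''),
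\end{equation}
where $g'$ depends only on $n$, $h$ and $g$.
\end{lemma}

\begin{proof}
Take bills that realize the three terms of $p$. The bill for $(a,a')$ has $h$ pieces on resource $r$, and $h-1$ interior division points. So at least $h+1$ of the intervals $c_r^{-1}(B_j)$ lie within a single piece, and two of them lie within the same piece. Of these two, take the one that is met first, and add its midpoint as a division point. This improves the price of a mass $w\ge\nu_0/2$ by at least $\eta$. The original bill is thus the refined bill plus
\[
\omega=w(\delta_{v^+}-\delta_{v^-}),\qquad v^+-v^-\ge\eta.
\]
Compose the refined bill with the other two, using Lemma~\ref{lem:compose}. We obtain a bill $\beta$ for $(z,z')$ such that $\beta+\omega$ has deficit at most $p$, at a level depending only on $n,h,g$.

The term $\omega$ pays for a change of prices within $B$. Indeed, let $b,v,v'\in\Rbb^N$ satisfy $|b|\le\nu_0$ and $|v'_j-v_j|\le\eta/2$ for all $j$. Then
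\begin{equation}
\label{eq:pay}
\beta(b,v')-\beta(b,v)-\omega
=\sum_j\frac{|b_j|}{2}\Big[2\sgn(b_j)(\delta_{v'_j}-\delta_{v_j})+\delta_{v^-}-\delta_{v^+}\Big]
+\Big(w-\frac{|b|}{2}\Big)(\delta_{v^-}-\delta_{v^+}).
\end{equation}
This is a non-negative combination of $N+1$ exchanges of norm at most $6$.

Between two points whose $r$-th costs lie in $B$, the pieces of resource $r$ have total length at most $\nu_0$, and $|\tilde c_r-c_r|\le\eta/2$ at their division points. So~\eqref{eq:pay} applies, in either direction, to the $c$-bill and the $\tilde c$-bill with the same division points. Let $\tilde\beta$ be the $\tilde c$-bill corresponding to $\beta$. The identity $\tilde\beta=(\beta+\omega)+(\tilde\beta-\beta-\omega)$ proves the first inequality. For the second, let $\tilde\gamma$ realize $\tilde D_g(z',z'')$, and let $\gamma$ be the corresponding $c$-bill. Then
\[
\beta+\gamma=(\beta+\omega)+\tilde\gamma+(\gamma-\tilde\gamma-\omega),
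\]
and Lemma~\ref{lem:compose} gives a bill for $(z,z'')$ below $\beta+\gamma$.
\end{proof}

\subsection{Bounded oscillation}
Let $\Acal$ be the set of resources $r$ such that $u_r\ne0$ for some $u\in M$. Only these resources affect $\lambda$. For a chain, let $\osc_r=\max_{i,j}|y_{i,r}-y_{j,r}|$.

\begin{proposition}
\label{prop:osc}
For every $K$, the chains with $\lambda(y_i)\ge1$ for all $i$ and $\osc_r\le K$ for all $r\in\Acal$ form a tame class.
\end{proposition}

\begin{proof}
We prove the following statement by induction on $J\subset\Acal$.
\begin{quote}
$S(J)$: for all $K$ and $H$ there is $\eta>0$ such that the chains with $\lambda(y_i)\ge1$ for all $i$, $\osc_s\le K$ for $s\in J$, and $\osc_s\le\eta$ for $s\in\Acal\setminus J$, form an $H$-tame class.
\end{quote}
Lemma~\ref{lem:narrow} gives $S(\emptyset)$, and $S(\Acal)$ is the proposition. Assume $S(J)$, let $r\in\Acal\setminus J$, and fix $K$ and $H$. By rescaling the costs, $S(J)$ also holds with $\lambda(y_i)\ge\frac12$. Let $\eta(h)$ be the tolerance that this version gives for $K$ and level $h$.

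Consider a chain as in $S(J\cup\{r\})$, with tolerance $\eta^*$. We will use $S(J)$ only at levels $h$ in a finite set that depends neither on the chain nor on $\eta^*$. We take $\eta^*$ to be the least of the corresponding $\eta(h)$. Call $y_{i,r}$ the \emph{value} of the index $i$. All values lie in an interval of length $K$. By $S(J)$ and Lemma~\ref{lem:skeleton}(b),
\begin{equation}
\label{eq:frozen}
\text{an interval is controlled if it has an $h$-skeleton whose values differ by at most $\eta(h)$.}
\end{equation}

\emph{Step 1: two-sided gaps.} Let $\Tcal$ be an $h$-skeleton of $\Ical$ whose values lie in an interval $I$ of length at most $K$. Suppose that every gap contains an index with value below $I$ and an index with value above $I$. We claim that $\Ical$ is controlled.

We may assume that there is a gap, so that $\nu(I)<\infty$. We will choose powers of two $\eta_1\ge\dots\ge\eta_{2h}$, with $\eta_1|e|\le1$ for all $e\in\Ecal$. A $j$-bin is a non-empty set $I\cap[k\eta_j,(k+1)\eta_j)$ with $k\in\Zbb$. Start with $R_0=I$, $\Tcal_0=\Tcal$ and $h_0=h$. Suppose that $\Tcal_{j-1}$ is an $h_{j-1}$-skeleton with values in $R_{j-1}$. Choose $\eta_j$ so that $3\eta_j\le\eta(h_{j-1})$, and let $B_j$ be a $j$-bin of largest mass in $R_{j-1}$. Remove $B_j$ and its two neighboring $j$-bins from $R_{j-1}$, and call the result $R_j$. By~\eqref{eq:frozen}, the elements of $\Tcal_{j-1}$ with a removed value can be deleted. This leaves an $h_j$-skeleton $\Tcal_j$. The numbers $\eta_j$ and $h_j$ do not depend on the chain. If some $R_j$ is empty, the claim is proved.

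Otherwise, put $\eta=\eta_{2h}$ and $\nu_0=\nu(B_{2h})$. Each $B_{j+1}$ lies in a $j$-bin of $R_{j-1}$, so $\nu(B_1)\ge\dots\ge\nu(B_{2h})=\nu_0$. The $B_j$ are at mutual distance at least $\eta$. The set $R_{2h}$ consists of at most $K/\eta+2$ bins of length at most $\eta$ and mass at most $\nu_0$. We use these bins as colors, and delete them one at a time.

Let $B$ be one of them, let $g\ge h$ be the level of the current skeleton, and consider a run of color $B$. If $\nu(B)=0$, its values are all equal, and~\eqref{eq:frozen} applies. Suppose $\nu(B)>0$. Two consecutive elements $i<i'$ of the run enclose a gap of $\Tcal$. That gap contains indices $t<t'$ whose values lie on opposite sides of $I$, and it is controlled at the \emph{original} level $h$. Thus
\[
D_g(z_i,z_t)+D_h(z_t,z_{t'})+D_g(z_{t'},z_{i'})\le gP[i,i'].
\]
By Lemma~\ref{lem:sweep}, $\tilde D_{g'}(z_i,z_{i'})\le gP[i,i']$, where $g'$ does not depend on $\epsilon$. Choose $\epsilon$ so that $\epsilon\eta\le\eta(g')$, and view the run as a chain with costs $\tilde c$. The oscillation of its $r$-th cost is at most $\eta(g')$. Since $\eta|e|\le1$ for all $e\in\Ecal$, it has $\lambda\ge\frac12$ at every point. Its error at base level $g'$ between two elements $i<j$ is at most $CP[i,j]$. By $S(J)$, its length between them is at most $C(|z_j-z_i|+P[i,j])$, and $\tilde D_{g''}(z_i,z_j)\le CP[i,j]$ for a constant $g''\ge g$.

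To return to the true costs, let $i'$ be the successor of $i$ in the run. Apply the second inequality of~\eqref{eq:reprice} to $z_i,z_{i'},z_j$, with $g''$ in place of $g$. At a constant level, the true deficit of $(z_i,z_j)$ is then at most $CP[i,j]$. By Lemma~\ref{lem:skeleton}(b), the run spans a controlled interval. So $B$ can be deleted, and the claim follows.

\emph{Step 2: one-sided gaps.} Let $\Tcal$ be an $h$-skeleton of $\Ical$ whose values are at least $v^*$. Suppose that every gap contains an index with value less than $v^*$. We claim that $\Ical$ is controlled.

Divide the real line into half-open bins of length $\eta(h)$. We argue by induction on the number of bins from the lowest to the highest one visited by $\Tcal$. This number is at most $K/\eta(h)+2$. If it is one, we use~\eqref{eq:frozen}. Otherwise, let $i_1$ be the first element of $\Tcal$ in the lowest bin, $i_2$ the first later element in the highest bin, $i_3$ the first later element in the lowest bin, and so on. A run that avoids $i_1,i_2,\dots$ misses one of the two extreme bins, so it spans a controlled interval by induction. By Lemma~\ref{lem:skeleton}(a), $\{i_1,i_2,\dots\}$ is a skeleton, and then so are $\{i_1,i_3,\dots\}$ and $\{i_2,i_4,\dots\}$.

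Let $I$ be the convex hull of the values of $i_1,i_3,\dots$. Every gap of this skeleton contains an index in the highest bin, whose value is above $I$. It also contains a gap of $\Tcal$, and hence an index whose value is below $I$. Step 1 applies.

\emph{Step 3: arbitrary chains.} Let $\Tcal$ be the set of all indices, and run the same induction on bins, now with no condition on the gaps. This time keep the skeleton $\{i_2,i_4,\dots\}$. Let $v^*$ be the left end of the highest bin. The values of the skeleton are at least $v^*$, and each of its gaps contains an index in the lowest bin. Step 2 shows that the chain is controlled. This proves $S(J\cup\{r\})$.
\end{proof}

\subsection{Bounded cost differences}
The costs may drift far in directions orthogonal to $M$ while $\lambda$ stays bounded. In that case, a resource whose cost drifts can hardly move.

\begin{proposition}
\label{prop:bounded}
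For every $K$, the chains with $1\le\lambda(y_i)\le K$ for all $i$ form a tame class.
\end{proposition}

\begin{proof}
If we add the conditions $\osc_r\le4K$ for all $r\in\Acal$, the class is tame by Proposition~\ref{prop:osc}. We remove these conditions one at a time. To remove the condition on $r$, let $i_0=0$, and let $i_{k+1}$ be the first index $i>i_k$ with $|y_{i,r}-y_{i_k,r}|>2K$. The condition holds on every interval that avoids the $i_k$, so these indices form a skeleton.

Let $u$ be a step of this skeleton, with costs $y$ and $y'$ at its ends. The circuits given by Lemma~\ref{lem:circuits} satisfy
\[
|e_r|\,|y'_r-y_r|\le\ip{y'-y}{e}\le2K.
\]
As $e_r$ is an integer, $e_r=0$. Thus $\dist(u,M')\le C\dist(u,M)$ for the proper subspace $M'=\{w\in M:w_r=0\}$. We conclude by Lemma~\ref{lem:dominant} with $\Scal=\emptyset$, and Lemma~\ref{lem:skeleton}(b).
\end{proof}

\section{The uniform improvement property}
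\label{sec:main}

It remains to treat chains along which $\lambda$ passes through many orders of magnitude. We then return to congestion games.

\subsection{Arbitrary chains}
\label{subsec:all}
For a non-empty set $\Scal\subset\Ecal$ and $0<\epsilon\le\theta\le1$, let $Y(\Scal,\theta,\epsilon)$ be the set of $y$ with $\lambda(y)>0$ such that
\[
\ip{\hat y}{e}\le-\theta\ \text{ for }e\in\Scal,\qquad
|\ip{\hat y}{e}|<\epsilon\ \text{ for }e\in\Ecal\setminus(\Scal\cup-\Scal).
\]

\begin{lemma}
\label{lem:separated}
For all $\Scal$, $\theta$ and $H$, there is $\epsilon>0$ such that the chains with all $y_i\in Y(\Scal,\theta,\epsilon)$ form an $H$-tame class.
\end{lemma}

\begin{proof}
Let $M'$ be the span of $\Ecal\setminus(\Scal\cup-\Scal)$. For $y\in Y(\Scal,\theta,\epsilon)$,
\begin{equation}
\label{eq:small}
|\ip{\hat y}{w}|\le C\epsilon|w|\qquad\text{for all }w\in M'.
\end{equation}
We may assume that $Y(\Scal,\theta,\epsilon)$ is non-empty for all $\epsilon$. Letting $\epsilon\to0$, compactness gives a linear form that vanishes on $M'$ and is negative on $\Scal$. In particular, $M'\ne M$.

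Let $i_0=0$, and let $i_{k+1}$ be the first index $i>i_k$ with $\lambda(y_i)/\lambda(y_{i_k})\notin[\theta,1/\theta]$. After rescaling the costs, Proposition~\ref{prop:bounded} with $K=\theta^{-2}$ applies to every interval that avoids the $i_k$. So they form an $h$-skeleton, where $h$ does not depend on $\epsilon$. Consider a step $u=z'-z$ of this skeleton, with costs $y$ and $y'$ at its ends, and the circuits $e$ given by Lemma~\ref{lem:circuits}.

If $\lambda(y')<\theta\lambda(y)$, then $\ip{y}{e}<\ip{y'}{e}<\theta\lambda(y)$, so $e\notin-\Scal$. Hence $u$ is within $C\dist(u,M)$ of $M'+\cone\Scal$.

If $\lambda(y)<\theta\lambda(y')$, then $\ip{y'}{e}>\ip{y}{e}>-\theta\lambda(y')$, so $e\notin\Scal$. Hence $u$ is within $C\dist(u,M)$ of $Q=M'-\cone\Scal$. Let $G\subset Q$ be the finite set of Lemma~\ref{lem:descent} at level $h$. Each $g\in G\setminus M'$ has a fixed representation $g=w-\sum_sa_ss$ with $w\in M'$, $a_s\ge0$ and $\sum_sa_s>0$. By~\eqref{eq:small},
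\[
\ip{\hat y}{g}\ge\theta\sum_sa_s-C\epsilon|w|>0
\]
when $\epsilon$ is small. Lemma~\ref{lem:descent} then shows that $\dist(u,M')\le Cd_h(z,z')$.

In both cases, property (i) of Lemma~\ref{lem:dominant} holds at level $h$, with a constant independent of $\epsilon$. Property (ii) follows from~\eqref{eq:small} when $\epsilon$ is small. We conclude by Lemma~\ref{lem:skeleton}(b).
\end{proof}

\begin{theorem}
\label{thm:chains}
Relative to any rational subspace $M\subset\Rbb^n$, the class of all chains is tame.
\end{theorem}

\begin{proof}
If $M=\{0\}$, then $D_H(z_i,z_j)\le|z_j-z_i|\le L[i,j]\le P[i,j]$, which gives~\eqref{eq:control}. By induction on the dimension, we may therefore make Assumption~\ref{ass:induction}.

For $j\ge1$ and $0<\theta\le1$, let $Y_j(\theta)$ be the set of $y$ with $\lambda(y)>0$ such that at least $j$ circuits satisfy $\ip{\hat y}{e}\le-\theta$. We show by downward induction on $j$ that, for every $\theta$, the chains with all $y_i\in Y_j(\theta)$ form a tame class. For $j>|\Ecal|$ there are no such chains. For $\epsilon\le\theta$, we have
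\[
Y_j(\theta)\subset Y_{j+1}(\epsilon)\cup\bigcup_{|\Scal|=j}Y(\Scal,\theta,\epsilon).
\]
Fix $H$, and color each index by a set on the right that contains its cost vector. Delete the colors $Y(\Scal,\theta,\epsilon)$ first, using Lemma~\ref{lem:separated}. Each deletion places an upper bound on $\epsilon$ and determines the level of the next skeleton. These sets shrink with $\epsilon$, so the same levels remain valid for any smaller $\epsilon$. We can thus fix one $\epsilon$ that serves for all of them. The last color, $Y_{j+1}(\epsilon)$, can be deleted at any level by the induction on $j$.

Since $Y_1(1)=\{y:\lambda(y)>0\}$, we can delete from an arbitrary chain all indices with $\lambda(y_i)>0$. Between two remaining points, $\ip{y'-y}{e}=0$ for every circuit, so Lemma~\ref{lem:circuits} gives $|u|\le C\dist(u,M)$. Lemma~\ref{lem:dominant}, with $M'=\{0\}$ and $\Scal=\emptyset$, completes the proof.
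\end{proof}

\subsection{The main inequality}

\begin{theorem}
\label{thm:main}
For every $n$ there is a constant $\Lambda_n$ such that, in every congestion game with $n$ resources and non-decreasing costs, every history satisfies
\[
W^+\le\Lambda_n\left(|\phi^{(T)}-\phi^{(0)}|+W^-\right).
\]
\end{theorem}

\begin{proof}
Extend each $c_r$ to $\Rbb$ by its values at $0$ and $\bar m$, and add $\epsilon s$ to $c_r(s)$. The costs are now strictly increasing. The history is finite, so for small $\epsilon>0$ the switches that were profitable remain so. We keep the original classification of the switches.

Write $\phi^{(\tau+1)}-\phi^{(\tau)}=u_\tau^++u_\tau^-$, separating the profitable switches from the others, and let $W^\pm_\tau$ be their masses. Then $|u^-_\tau|\le nW^-_\tau$. Let $y'=c(\phi^{(\tau+1)})$. Each profitable switch gives an $n$-exchange $\beta(\one_q-\one_p,y')$, and there are at most $4^n$ of them. The bill with one piece per resource shows that, for $H=4^n$,
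\[
D_H(\phi^{(\tau)},\phi^{(\tau+1)})\le nW^-_\tau.
\]
Theorem~\ref{thm:chains}, with $M=\Rbb^n$, gives
\[
\sum_\tau|\phi^{(\tau+1)}-\phi^{(\tau)}|\le C\left(|\phi^{(T)}-\phi^{(0)}|+W^-\right).
\]
The vectors $\one_q-\one_p$ of the profitable switches of one round lie in an open half-space, so their convex hull does not contain $0$. There are finitely many subsets of $\{0,\pm1\}^n$. Hence $W^+_\tau\le C|u^+_\tau|\le C(|\phi^{(\tau+1)}-\phi^{(\tau)}|+nW^-_\tau)$, and we sum over $\tau$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:chains} applies in the same way to any finite set of integer directions. Let $A$ be an integer matrix, and let the functions $f_r$ be differentiable and strictly convex. Along exact coordinate descent on $x\mapsto\sum_rf_r((Ax)_r)$, in any order, the length of the sequence $(Ax_i)$ is at most a constant times its displacement. The constant depends only on $A$.
\end{rem}

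\subsection{Atomic games}
In the atomic game there are $N$ players of unit mass, each with her own set of bundles, and the costs are defined on $\{1,\dots,N\}$. One player moves at a time. A move is improving if it strictly lowers her loss.

\begin{corollary}
\label{cor:atomic}
Consider an atomic congestion game with $N$ players, $n$ resources and non-decreasing costs. A sequence of moves in which $J$ moves are not improving contains at most $\Lambda_n(nN+J)$ improving moves. In particular, every improvement sequence ends after at most $n\Lambda_nN$ moves.
\end{corollary}

\begin{proof}
Put $c_r(0)=c_r(1)$, and use the costs $s\mapsto c_r(\lceil s\rceil)$ on $[0,N]$. Split each move from $p$ to $q$, made at loads $\phi$, into two rounds of masses $1-\epsilon$ and $\epsilon$. After the first round, a resource in $q\setminus p$ costs $c_r(\phi_r+1)$, and a resource in $p\setminus q$ costs $c_r(\phi_r)$. So the first round of an improving move is profitable. If there are $I$ improving moves, then $W^+\ge(1-\epsilon)I$ and $W^-\le J+\epsilon I$. Apply Theorem~\ref{thm:main} and let $\epsilon\to0$.
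\end{proof}

Linear growth in $N$ is optimal, since every player may have to move. So is linear growth in $J$, since a mistake may be undone by an improving move.

\subsection{Continuous-time dynamics}
Let $\ebf_p$ be the distribution concentrated on $p$. Consider a trajectory $\mu(t)$, $t\ge0$, of the form
\[
m(\Xcal_k)\,\dot\mu^k(t)=\sum_{p\ne q\in\Pcal_k}w^k_{pq}(t)(\ebf_q-\ebf_p),
\]
with locally integrable rates $w^k_{pq}\ge0$. The rates may depend on time and on the past in any way. Let $W^+$ be their total integral over the $(k,p,q,t)$ with $\ell_q(\phi(t))<\ell_p(\phi(t))$, and $W^-$ their integral over the rest. A better-reply trajectory is one with $W^-=0$.

\begin{corollary}
\label{cor:continuous}
If the costs are continuous and non-decreasing, then $W^+\le\Lambda_n(n\bar m+W^-)$. If $W^-<\infty$, then $\mu(t)$ has finite length and converges to a point.
\end{corollary}

\begin{proof}
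Divide $[0,t_0]$ into equal intervals, and integrate the rates over each of them to obtain a history. If $\ell_q(\phi(t))<\ell_p(\phi(t))$, then by continuity the switch from $p$ to $q$ is profitable in the round that contains $t$, once the mesh is fine enough. By Fatou's lemma, the lower limit of the profitable mass of these histories is at least that of the trajectory on $[0,t_0]$. The total mass does not depend on the mesh. So Theorem~\ref{thm:main} passes to the limit, and we let $t_0\to\infty$. The length of $\mu^k$ is at most $2(W^++W^-)/m(\Xcal_k)$.
\end{proof}

This covers the replicator dynamics and all pairwise comparison dynamics, with arbitrary time-dependent speeds. For example, the Smith dynamics~\cite{smith} has rates $m(\Xcal_k)\mu^k_p[\ell_p-\ell_q]^+$. These are integrable and convergent, so they vanish in the limit. Every Smith trajectory therefore converges to a single Nash equilibrium, even when the equilibria form a continuum.

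\section{Strong convergence of heterogeneous learning}
\label{sec:learning}

We now turn to the two extensions proposed in~\cite{kdb}. As in that paper, the costs are non-negative, non-decreasing and $L$-Lipschitz, with $L>0$, and $\rho>0$ is an upper bound on the losses.

\subsection{The learning framework}
At round $\tau$, player $x\in\Xcal_k$ holds a distribution $\pi^{(\tau)}(x)$ on $\Pcal_k$. The initial distribution is deterministic and has full support. Later ones may depend on her own past draws. As usual with a continuum of players, private randomness averages out, and the model is defined by
\[
\mu^{k,(\tau)}=\frac1{m(\Xcal_k)}\int_{\Xcal_k}\Exp[\pi^{(\tau)}(x)]\,dm(x).
\]
Player $x$ has her own learning rates $\eta_\tau(x)\in[0,\frac12]$, which need not be monotone. At round $\tau$ she uses the losses of a round $\sigma_\tau(x)\ge0$ with $\tau-\kappa\le\sigma_\tau(x)\le\tau$, where $\kappa$ is a fixed bound on the delay. These data, and her choice of rule below, are deterministic and measurable in $x$. Write $\pi$ and $\pi'$ for her current and next strategies, and put
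\[
a_p=\eta_\tau(x)\,\ell_p(\phi^{(\sigma_\tau(x))})/\rho.
\]
A player with full feedback applies, at each round, either Hedge or the discrete replicator rule REP of~\cite{kdb}:
\[
\pi'_p\propto\pi_pe^{-a_p}\qquad\text{or}\qquad\pi'_p=\pi_p(1+\ip{\pi}{a}-a_p).
\]
The other players form a set $\Xcal_b$ and have bandit feedback. Such a player draws a bundle $A\sim\pi$, observes only its current loss (so $\sigma_\tau(x)=\tau$), and applies the loss-based form of Exp3~\cite{auer}:
\[
\pi'_p\propto\pi_p\exp\big(-\one_{\{A=p\}}\,a_p/\pi_p\big).
\]

\begin{lemma}
\label{lem:rules}
For each rule, the conditional mean of $\pi'-\pi$ is $\sum_{p\ne q}w_{pq}(\ebf_q-\ebf_p)$, where
\[
0\le w_{pq}\le2[a_p-a_q]^++4\eta_\tau(x)^2\,\one_{\{x\in\Xcal_b\}}.
\]
For Exp3, we also have $|\pi'-\pi|\le4\eta_\tau(x)$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_\tau(x)$. In each case the mean of $\pi'_q-\pi_q$ has the form $\pi_q(\ip{\pi}{\alpha}-\alpha_q)$, so we can take $w_{pq}=\pi_p\pi_q[\alpha_p-\alpha_q]^+$. For REP, $\alpha=a$. For Hedge, $\alpha_p=-e^{-a_p}/Z$ with $Z=\sum_q\pi_qe^{-a_q}\ge\frac12$. This gives the bound for these two rules.

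For Exp3, let $\zeta_p=\pi_p(1-e^{-a_p/\pi_p})$. Then
\begin{equation}
\label{eq:zeta}
a_p-\frac{a_p^2}{2\pi_p}\le\zeta_p\le a_p\le\eta.
\end{equation}
On the event $A=p$, we have $\pi'-\pi=\alpha_p(\pi-\ebf_p)$ with $\alpha_p=\zeta_p/(1-\zeta_p)\le2\eta$. Since $0\le\alpha_p-\zeta_p\le2\eta^2$, we get $\pi_p|\alpha_p-a_p|\le2\eta^2$. Both bounds follow.
\end{proof}

\subsection{Convergence of individual strategies}

\begin{theorem}
\label{thm:learning}
Let $\eta_*=\rho/\big(4^{n+1}nL(\kappa+1)(\Lambda_n+1)\big)$. Suppose that
\[
\limsup_{\tau\to\infty}\int_\Xcal\eta_\tau\,dm<\eta_*,\qquad\sum_\tau\int_{\Xcal_b}\eta_\tau^2\,dm<\infty.
\]
Then $(\mu^{(\tau)})$ has finite length and converges to a point $\mu^*$, and for almost every $x$, $\pi^{(\tau)}(x)$ converges almost surely. If in addition $\sum_\tau\eta_\tau(x)=\infty$ for almost every $x$, then $\mu^*$ is a Nash equilibrium.
\end{theorem}

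The first condition holds whenever the rates of almost every player tend to $0$. No relation between the rates of different players is required.

\begin{proof}
Take the expectations of the masses in Lemma~\ref{lem:rules} and integrate them over the players. This defines a history. Let $W_\tau$ be its total mass at round $\tau$, with $W_\tau=0$ for $\tau<0$. If the switch from $p$ to $q$ is not profitable at round $\tau$, then for $\tau-\kappa\le\sigma\le\tau$,
\[
\ell_p(\phi^{(\sigma)})-\ell_q(\phi^{(\sigma)})\le L|\phi^{(\sigma)}-\phi^{(\tau+1)}|\le nL\sum_{s=\tau-\kappa}^{\tau}W_s.
\]
Choose $\tau_0$ such that $\int\eta_\tau\,dm\le\eta_*$ for $\tau\ge\tau_0$. By Lemma~\ref{lem:rules}, the unprofitable mass of such a round is at most
\[
4^n\bigg(\frac{2nL\eta_*}{\rho}\sum_{s=\tau-\kappa}^{\tau}W_s+4\int_{\Xcal_b}\eta_\tau^2\,dm\bigg).
\]
Let $W=W^++W^-$ be the total mass of the rounds $\tau_0,\dots,T$. Summing, and using the value of $\eta_*$, we get $(\Lambda_n+1)W^-\le W/2+K_0$, where $K_0$ does not depend on $T$. Theorem~\ref{thm:main} now gives
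\[
W\le\Lambda_nn\bar m+(\Lambda_n+1)W^-\le\Lambda_nn\bar m+W/2+K_0.
\]
Hence $\sum_\tau W_\tau<\infty$, and $(\mu^{(\tau)})$ has finite length.

By Tonelli's theorem, for almost every $x$ the conditional means of the increments of $\pi^{(\tau)}(x)$ are almost surely absolutely summable. With full feedback, these are the increments themselves. For almost every bandit player, the remaining martingale is bounded in $L^2$, because $\sum_\tau\eta_\tau(x)^2<\infty$. So $\pi^{(\tau)}(x)$ converges almost surely to a limit $\pi^*(x)$.

Let $\ell^*$ be the vector of losses at $\mu^*$. Fix a player $x\in\Xcal_k$ as above with $\sum_\tau\eta_\tau(x)=\infty$, and let $q$ minimize $\ell^*$ on $\Pcal_k$. Suppose first that she has full feedback, and that $\ell^*_p>\ell^*_q$. There is $\delta>0$ such that $a_p-a_q\ge\delta\eta_\tau(x)$ for large $\tau$. Either rule then multiplies $\pi_p/\pi_q$ by at most $e^{-\delta\eta_\tau(x)/2}$, so $\pi^*_p(x)=0$.

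Now suppose that she has bandit feedback. Then
\[
\log\pi'_q-\log\pi_q=-\one_{\{A=q\}}\,a_q/\pi_q-\log(1-\zeta_A).
\]
By~\eqref{eq:zeta}, the conditional mean of this quantity is at least $\ip{\pi}{a}-a_q-2^n\eta_\tau(x)^2$. Since $\log\pi_q\le0$, the partial sums of
\[
\sum_\tau\eta_\tau(x)\Big(\ip{\Exp[\pi^{(\tau)}(x)]}{\ell(\phi^{(\tau)})}-\ell_q(\phi^{(\tau)})\Big)
\]
are bounded above. The term in parentheses converges to $\ip{\Exp[\pi^*(x)]}{\ell^*}-\ell^*_q\ge0$, and the rates are not summable. So this limit is $0$.

In both cases $\pi^*(x)$ is almost surely supported on bundles of least loss. By dominated convergence, so is each component of $\mu^*$.
\end{proof}

\section{Conclusion}
We showed that the finite improvement property of congestion games has a quantitative form that does not involve the costs and that tolerates mistakes. It gives the optimal order of growth of improvement sequences in the number of players, and finite length in the non-atomic limit. To prove that a learning process converges to a point, it is now enough to show that a small enough fraction of its switches is unprofitable.

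The proof uses compactness and nested inductions, and gives no useful estimate of $\Lambda_n$. For this reason Theorem~\ref{thm:learning} is mainly of interest for vanishing rates. The exponentially long sequences of~\cite{fabrikant,ackermann} show that $\Lambda_n$ cannot be polynomial in $n$. We do not know whether it is bounded by the exponential of a polynomial.

\end{document}
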